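# Can the Newton Operator Be Learned Globally? A Cauchy Law for the Mean Square Loss and a Sharp Rate for the Newton Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton informed neural operator of Hao, Liu and Yang learns one Newton step of a nonlinear PDE in order to compute multiple solutions. Its theory is local. We determine what its two loss functions do on Gaussian inputs, which reach the region between the solutions. For a broad class of semilinear elliptic equations, the Newton step has a tail $c_*/t$, and $c_*>0$ exactly when the equation has multiple solutions for some forcing. In that case the mean square loss of a fixed architecture, after removal of a term independent of the parameters, converges in law to a Cauchy process. The trained network therefore stays random with infinitely many noiseless samples. The Newton loss, in contrast, recovers the Newton operator in probability. Its infimum over $K$-Lipschitz iterations is asymptotic to a constant times $K^{-1/2}$, and we identify the constant.

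## 1 Introduction

Newton's method, started from many initial guesses, is a standard way to find multiple solutions of

$$\mathcal Lu=f(u)+h\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{1}$$

Here $\mathcal L$ is elliptic, $f$ is nonlinear and $h$ is a forcing. Hao, Liu and Yang [1] replace the Newton step $\mathcal G(u)$ by a neural operator. They train it with a supervised mean square loss, alone or combined with a *Newton loss*, which is the squared residual of the linearized equation.

Their generalization theorem assumes a polynomial bound on $\mathcal G$ over the support of the input distribution, which is reasonable near a nondegenerate solution. Their initial guesses, however, are drawn from a Gaussian field, and a search for unknown solutions cannot be confined to neighbourhoods of those solutions. We therefore ask: *on Gaussian inputs, what does training converge to?*

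In this paper we answer the question for both losses.

* The Newton step has a Cauchy tail if and only if (1) has multiple solutions for some $h$ (Theorem 1).
* Supervised training then has a random limit, which we identify (Theorem 2). For last-layer training, adding the Newton loss removes the randomness only if the supervised weight tends to zero (Corollary 1).
* The Newton loss learns $\mathcal G$ globally. Reaching loss $\varepsilon$ requires a Lipschitz constant of exact order $\varepsilon^{-2}$ (Theorem 3 and Corollary 2).

Section 2 discusses earlier work. Section 3 states the results, and Section 4 applies them to the two scalar examples of [1]. The proofs are in the appendix.

## 2 Background and Related Works

### 2.1 Nonlinear PDEs with multiple solutions

Multiplicity in (1) is classically tied to $f'$ crossing an eigenvalue of $\mathcal L$ [2]. Solutions of different Morse index are separated by functions at which the Jacobian is singular. This singular set will have probability zero, so every sampled linear problem is solvable. Samples close to it nevertheless govern both losses.

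### 2.2 Related works

**Learning Newton steps and inverses.** The error bounds of [1] are local, as are the residual estimates of Qiu, Dahmen and Chen [3], which use stability of the linearization. Oh et al. [4] exhibit indefinite Jacobians at neural warm starts. The closest negative result is due to Ji, Wu and Xi [5]: networks approximating $n\times n$ matrix inversion have infinite error moments of order greater than $n^2$. For the Newton operator we obtain the exact tail in infinite dimensions, the limit law of training and the optimal residual. We know of no earlier versions of these results.

**Cauchy laws.** Tails of order $1/t$ are familiar for condition numbers [6], and Cauchy limits are familiar for random resolvents [7]. Kuśmierz and Toyoizumi [8] found this tail for Newton steps with noisy gradient and Hessian estimates. Here there is no observation noise, and one random function determines both the Jacobian and the residual. We must therefore exclude cancellation of the pole, as well as degenerate eigenvalue crossings. Studying an estimator through the weak limit of its objective is a standard method for heavy-tailed data [9].

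**Random operators.** Our first estimate is of Wegner type [10], and such estimates are known for Gaussian potentials [11]. Our potential $-f'(u)$ need be neither Gaussian nor monotone in $u$. We adapt the vector field method [12], the use of randomness on all scales [13], Gaussian surface measures [14], and the differential inequality of Mourre as used for spectral averaging in [15].

## 3 Learning the Newton Operator from Gaussian Inputs

### 3.1 Review of Newton's method

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and let $\mathcal Y=H^2\cap H^1_0$. Set

$$J(u)=\mathcal L-f'(u),\qquad g(u)=f(u)-uf'(u)+h.$$

The Newton step solves $J(u)\mathcal G(u)=f(u)+h-\mathcal Lu$. Equivalently,

$$\mathcal G(u)=-u+J(u)^{-1}g(u),$$

which also makes sense for continuous $u$.

**Assumption 1.**

**(i)** $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded domain that is convex or $C^2$. The operator $\mathcal L=-\sum\partial_i(a^{ij}\partial_j)+c_0$ is symmetric and uniformly elliptic with $C^1(\bar\Omega)$ coefficients, and $h\in L^2$.

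**(ii)** $f\in C^3(\mathbb R)$, and for some $C,\beta>0$,

$$|f^{(j)}(t)|\le Ce^{C|t|}\quad(0\le j\le3),\qquad\int_{\mathbb R}|f''(t)|^{-\beta}e^{-C|t|}\,dt<\infty.$$

**(iii)** The input space is $\mathcal X=\operatorname{dom}(-\Delta)^{s_0/2}$, where $\Delta$ is the Dirichlet Laplacian and $d/2<s_0\le2$. The inputs have law $\mu=\mathcal N(\bar u,\sigma_0^2(-\Delta)^{-s})$, with $\bar u\in\mathcal X$, $\sigma_0>0$ and $s>s_0+d/2$.

**Remark 1.** Condition (ii) allows every polynomial of degree at least two, and nonzero multiples of $e^t$ and $\sin t$. Condition (iii) includes the planar field with $s=3$ used in [1].

### 3.2 Structure of the Newton operator

Let $\lambda(u)$ be the eigenvalue of $J(u)$ closest to zero, taking the positive one in a tie. Where it is simple, let $\phi(u)$ be a unit eigenfunction. Define the simple singular set and the *residue* by

$$\Sigma=\{u\in\mathcal X\setminus\{0\}:\dim\ker J(u)=1\},\qquad r(u)=\langle g(u),\phi(u)\rangle\,\phi(u).$$

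**Theorem 1.** *Under Assumption 1, $J(u)$ is invertible almost surely. As $\epsilon\downarrow0$, the measures $(2\epsilon)^{-1}\mathbf 1_{\{|\lambda|\le\epsilon\}}\mu$ converge weakly to a finite measure $\kappa$. It is carried by $\Sigma$ and charges every nonempty relatively open subset of $\Sigma$. Moreover,*

$$\lim_{t\to\infty}t\,\mu(\|\mathcal G\|>t)=c_*:=2\int_\Sigma\|r\|\,d\kappa<\infty.\tag{2}$$

*The following are equivalent:*

*(a) $c_*>0$;*

*(b) the open interval $(\inf f',\sup f')$ contains an eigenvalue of $\mathcal L$;*

*(c) for some forcing in $L^2$, equation (1) has at least two solutions in $\mathcal Y$.*

The equivalence of (b) and (c) uses classical arguments. The link with (a) shows that the heavy tail is present for every $h$ and every $\mu$ in Assumption 1.

### 3.3 Loss functions

We evaluate spatial integrals exactly. Let $\operatorname{lip}\psi(u)$ be the limit of the Lipschitz constants of $\psi$ on balls shrinking to $u$. Call a map on $\mathcal X$ *tame* if its norm and its $\operatorname{lip}$ are at most $Ce^{C\|u\|_{\mathcal X}}$ for some $C$.

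#### 3.3.1 Mean square error

For independent $u_j\sim\mu$, put

$$\mathcal E_S(\theta)=\frac1M\sum_{j=1}^M\|\mathcal G(u_j)-\mathcal O_\theta(u_j)\|^2.$$

**Assumption 2.** The parameter $\theta$ ranges over a compact cube $\Theta$. The maps $\mathcal O_\theta:\mathcal X\to L^2$ are tame uniformly in $\theta$, and $\|\mathcal O_\theta(u)-\mathcal O_{\theta'}(u)\|\le Ce^{C\|u\|_{\mathcal X}}|\theta-\theta'|$.

This holds for DeepONets with Lipschitz activations. For tame $a:\mathcal X\to L^2$, let $Z(a)$ be the symmetric Cauchy process, linear in $a$, determined by

$$\mathbb Ee^{iZ(a)}=\exp\Big(-\pi\int_\Sigma|\langle a,r\rangle|\,d\kappa\Big).$$

Define also the regularized step $\mathcal G_\epsilon(u)=-u+\operatorname{Re}(J-i\epsilon)^{-1}g$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $c_*>0$.*

**(i)** *For tame $a$, the principal value $\operatorname{pv}(a)=\lim_{\epsilon\downarrow0}\mathbb E\langle a,\mathcal G_\epsilon\rangle$ exists. Jointly for finitely many $a$,*

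$$\frac1M\sum_j\langle a(u_j),\mathcal G(u_j)\rangle\ \Rightarrow\ \operatorname{pv}(a)+Z(a).$$

**(ii)** *In $C(\Theta)$,*

$$\mathcal E_S(\theta)-\frac1M\sum_j\|\mathcal G(u_j)\|^2\ \Rightarrow\ \mathbb E\|\mathcal O_\theta\|^2-2\operatorname{pv}(\mathcal O_\theta)-2Z(\mathcal O_\theta).\tag{3}$$

*The population loss is infinite for every $\theta$, and $M^{-1}\min_\theta\mathcal E_S\Rightarrow\pi c_*^2/(2\xi^2)$ with $\xi$ standard normal.*

**(iii)** *Suppose $\langle\mathcal O_\theta(u),r(u)\rangle$ depends on $\theta$ for at least one $u\in\Sigma$. If $\hat\theta_M$ minimizes $\mathcal E_S$, then no subsequence of $\mathcal O_{\hat\theta_M}$ converges in probability, in $L^2(\mu;L^2)$, to a deterministic operator.*

**Remark 2.** The minimal training loss thus grows linearly with the sample size. Theorem 2 concerns a fixed architecture. It does not exclude robust losses, or local methods whose complexity grows with $M$.

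#### 3.3.2 Newton loss

Let $T=\mathrm{Id}+\mathcal O$ be the learned iteration. The population Newton loss is

$$\mathcal E_{Nc}(T)=\mathbb E\|J(u)T(u)-g(u)\|^2,$$

where the integrand is $+\infty$ if $T(u)\notin\mathcal Y$. Its empirical version on $N$ samples is $\mathcal E_N$. Near $\Sigma$ we have $D\lambda(u)v=-\int f''(u)\phi^2v$, and we set

$$m(u)=\|r(u)\|_{\mathcal X}\,\|D\lambda(u)\|_{\mathcal X^*}.$$

**Theorem 3.** *Suppose Assumption 1 holds.*

**(i)** *There is $C$ such that, for all measurable $\mathcal O$ and all $t>0$,*

$$\mu\big(\|\mathcal O-\mathcal G\|_{H^2}>t\big)\le C\big(\mathcal E_{Nc}(T)/t^2\big)^{1/3}.$$

*If $c_*>0$, the exponent $1/3$ is optimal.*

**(ii)** *With the infimum taken over all $K$-Lipschitz maps $T:\mathcal X\to\mathcal X$,*

$$\lim_{K\to\infty}\sqrt K\,\inf_T\mathcal E_{Nc}(T)=\frac{16}{15}\int_\Sigma\|r\|^2\sqrt m\,d\kappa.\tag{4}$$

*The limit is finite. It is positive exactly when $c_*>0$.*

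We next consider the combined loss of [1] when only the last layer is trained. Let $T_\theta=\sum_{i=1}^p\theta_ia_i$, $\theta\in\mathbb R^p$, with linearly independent tame maps $a_i:\mathcal X\to\mathcal Y$. Put

$$\Gamma_{ij}=\mathbb E\langle a_i,a_j\rangle,\qquad\Gamma'_{ij}=\mathbb E\langle Ja_i,Ja_j\rangle,$$

$$\mathbf b_i=\operatorname{pv}(a_i)+\mathbb E\langle a_i,u\rangle,\qquad\mathbf b'_i=\mathbb E\langle Ja_i,g\rangle,\qquad\mathbf Z_i=Z(a_i).$$

**Corollary 1.** *Suppose $\mathbf Z\not\equiv0$ and $M,N\to\infty$. The minimizer of $\mathcal E_S$ converges in law to $\Gamma^{-1}(\mathbf b+\mathbf Z)$. For $\alpha\ge0$, the minimizer of $\alpha\mathcal E_S+\mathcal E_N$ converges in law to*

$$(\alpha\Gamma+\Gamma')^{-1}\big(\alpha(\mathbf b+\mathbf Z)+\mathbf b'\big).$$

*For weights $\alpha_M\ge0$, it converges in probability to a constant if and only if $\alpha_M\to0$.*

**Corollary 2.** *Let $\Xi_1\subset\Xi_2\subset\cdots$ be classes of maps $T_\theta:\mathcal X\to\mathcal Y$, each satisfying Assumption 2 in the $H^2$ norm. Suppose their union is dense in $L^4(\mu;\mathcal Y)$. If $p(N)\to\infty$ slowly enough and $\hat T_N$ minimizes $\mathcal E_N$ over $\Xi_{p(N)}$, then*

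$$\|\hat T_N(u)-u-\mathcal G(u)\|_{H^2}\to0$$

*in probability, for an independent input $u\sim\mu$.*

By [16], the density hypothesis holds for DeepONets with Dirichlet eigenfunctions as trunk and sigmoidal branch networks acting on Fourier coefficients.

## 4 Examples

Both scalar examples of [1] have $\mathcal L=-\Delta$ on $(0,1)^2$.

### 4.1 Case 1: $f(u)=-u^2$

This is called the convex problem in [1]. Since $f'(\mathbb R)=\mathbb R$, Theorem 1 gives $c_*>0$ here too. The constant can be extremely small when $\mu$ is concentrated far from $\Sigma$, so we do not claim that it explains the training curves of [1].

### 4.2 Case 2: $f(u)=u^2$, $h\le0$

Here $c_*$ has an explicit lower bound. Let $\lambda_1(u)$ be the lowest eigenvalue of $J(u)$. Put $p=\mu(\lambda_1>0)$ and $\sigma^2=\sup_x\operatorname{Var}u(x)$. Then

$$c_*\ge\frac{24\min(p,1-p)}{\sigma}.\tag{5}$$

So, at a given variance, the tail is substantial whenever the inputs cover both a stable and an unstable solution.

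To prove (5), suppose $\lambda_1(u)=0$ and take $\phi>0$. Since $g=h-u^2$, we have $\|r\|\ge\int u^2\phi$. The eigenvalue equation and Ladyzhenskaya's inequality give

$$\|\nabla\phi\|^4=4\Big(\int u\phi^2\Big)^2\le4\int u^2\phi\int\phi^3,\qquad\int\phi^3\le\|\phi\|_{L^4}^2\le\frac{\|\nabla\phi\|}{\sqrt2}.$$

As $\|\nabla\phi\|^2\ge2\pi^2$, it follows that $\|r\|\ge\pi^3$.

The function $\lambda_1$ is $2\sigma$-Lipschitz in the Cameron–Martin norm. Gaussian isoperimetry gives

$$\liminf_{\epsilon\downarrow0}\epsilon^{-1}\mu(0<\lambda_1\le\epsilon)\ge\sqrt{2/\pi}\,\frac{\min(p,1-p)}{2\sigma}.$$

By Lemma 2 below with $I=[0,1]$, applied to the closed set $\{\lambda_1\ge0\}$, the left side is at most $\kappa(\lambda_1=0)$. Now use (2) and $\pi^3\sqrt{2/\pi}>24$.

## 5 Conclusion

The two losses respond differently to the poles that accompany multiple solutions. The mean square loss averages those poles and retains Cauchy fluctuations. The Newton loss multiplies them by the vanishing eigenvalue and remains consistent, at the Lipschitz cost (4). Our results concern one Newton step for symmetric scalar equations with independent Gaussian inputs. Systems such as the Gray–Scott model, and training along Newton trajectories, are not covered.

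## References

[1] W. Hao, X. Liu, Y. Yang. Newton informed neural operator for computing multiple solutions of nonlinear partials differential equations. arXiv:2405.14096.

[2] A. Ambrosetti, G. Prodi. On the inversion of some differentiable mappings with singularities between Banach spaces. *Ann. Mat. Pura Appl.* 93, 1972.

[3] Y. Qiu, W. Dahmen, P. Chen. Variationally correct physics-informed operator learning for nonlinear partial differential equations. arXiv:2611.21469.

[4] J. Oh, Y. Lee, J. Darbon, G. E. Karniadakis. Spectrally safe neural operator warm-starts for large-scale Newton solvers. arXiv:2606.21828.

[5] Y. Ji, J. Wu, Y. Xi. Rethinking neural-based matrix inversion: why can't, and where can. AISTATS 2025, arXiv:2506.00642.

[6] J. Demmel. The probability that a numerical analysis problem is difficult. *Math. Comp.* 50, 1988.

[7] M. Aizenman, S. Warzel. On the ubiquity of the Cauchy distribution in spectral problems. *Probab. Theory Related Fields* 163, 2015.

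[8] Ł. Kuśmierz, T. Toyoizumi. Emergence of Lévy walks from second order stochastic optimization. arXiv:1710.01889.

[9] R. Davis, K. Knight, J. Liu. M-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.* 40, 1992.

[10] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B* 44, 1981.

[11] W. Fischer, T. Hupfer, H. Leschke, P. Müller. Existence of the density of states for multi-dimensional continuum Schrödinger operators with Gaussian random potentials. *Comm. Math. Phys.* 190, 1997.

[12] F. Klopp. Localization for some continuous random Schrödinger operators. *Comm. Math. Phys.* 167, 1995.

[13] L. Erdős, D. Hasler. Wegner estimate and Anderson localization for random magnetic fields. *Comm. Math. Phys.* 309, 2012.

[14] H. Airault, P. Malliavin. Intégration géométrique sur l'espace de Wiener. *Bull. Sci. Math.* 112, 1988.

[15] J.-M. Combes, P. Hislop, E. Mourre. Spectral averaging, perturbation of singular spectra, and localization. *Trans. Amer. Math. Soc.* 348, 1996.

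[16] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.

[17] V. Bogachev. *Gaussian Measures.* AMS, 1998.

[18] M. Crandall, P. Rabinowitz. Bifurcation from simple eigenvalues. *J. Funct. Anal.* 8, 1971.

## A Supplemental Material for Proofs

### A.1 Preliminaries

We write $w$ for a function $Ce^{C\|u\|_{\mathcal X}}$, and $\Lambda$ for a function with finite $\mu$-moments of all orders. Both may change from line to line. By Fernique's theorem, $w$ has all moments.

The space $\mathcal X$ embeds in $C^{0,\beta_0}(\bar\Omega)$ for some $\beta_0\in(0,1)$, and its elements vanish on $\partial\Omega$. The Cameron–Martin space $\mathcal H=\operatorname{dom}(-\Delta)^{s/2}$ has a dense Hilbert–Schmidt embedding in $\mathcal X$. For some integer $k_0$, we have $\|e\|_{\mathcal H}\le C\|e\|_{C^{k_0}}$ on $C_c^\infty(\Omega)$.

**Elliptic facts.** The ordered eigenvalues $\lambda_k$ of $J$ satisfy $\operatorname{lip}\lambda_k\le w$, and at most $w$ of them are $\le1$. Also $\|v\|_{H^2}\le C\|Jv\|+w\|v\|$ on $\mathcal Y$. By unique continuation, eigenfunctions vanish on no open set. Hence every eigenvalue strictly increases when a nonzero continuous nonnegative potential is added.

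We write $W=f''(u)$. If $u\ne0$, then $W\not\equiv0$, because the range of $u$ is a nondegenerate interval and $f''\ne0$ almost everywhere.

**Gaussian facts** [17, Chapter 5]. A locally Lipschitz map from $\mathcal X$ to a separable Hilbert space is almost surely Gâteaux differentiable along $\mathcal H$. It belongs to the Sobolev space $\mathbb D^{1,p}$, $p>1$, if its norm and its $\operatorname{lip}$ are in $L^p$. The derivative of a scalar Sobolev function vanishes almost everywhere on each level set. Tame scalar functions satisfy $\mathbb E|\psi-\mathbb E\psi|\le C\,\mathbb E\operatorname{lip}\psi$. Finally, a field $V\in\bigcap_p\mathbb D^{1,p}(\mathcal H)$ has a divergence $\delta V$ with all moments, and

$$\mathbb E[D_V\psi]=\mathbb E[\psi\,\delta V],\qquad\psi\in\mathbb D^{1,2}.\tag{6}$$

The first lemma constructs a direction in which all low eigenvalues decrease.

**Lemma 1.** *There are an open set $U$ of full measure and a locally Lipschitz field $V:U\to\mathcal H$ such that $\|V\|_{\mathcal H}+\operatorname{lip}V\le\Lambda$ and*

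$$J+B\ge2,\qquad B:=WV.\tag{7}$$

*There are also tame functions $\zeta_n:\mathcal X\to[0,1]$, supported in $U$, with $1-\zeta_n\to0$ and $\operatorname{lip}\zeta_n\to0$ in every $L^p$, $p<\infty$.*

*Proof.* Call a sequence of events *negligible* if their probabilities decay faster than every power of $n$. Let $R_n=(\log n)^{2/3}$. The event $\|u\|_{\mathcal X}>R_n$ is negligible, and outside it $w\le n^{o(1)}$.

**Step 1: $W$ is small only on a small set.** Let $C_{\mathcal X}$ be the norm of the embedding $\mathcal X\to L^\infty$, and put

$$A_n=\{t:|t|\le C_{\mathcal X}R_n,\ |f''(t)|\le1/n\},\qquad S_n=\{x\in\Omega:u(x)\in A_n\}.$$

Assumption 1(ii) gives $|A_n|\le n^{-\beta+o(1)}$. Fix $0<\gamma\le1$ with $2\gamma(k_0+1)<\beta$, and let $\rho=n^{-2\gamma}$.

Suppose $x_j$ is at distance more than $\rho$ from $\partial\Omega\cup\{x_1,\dots,x_{j-1}\}$. Take a bump $e$ of radius $\rho$ centred at $x_j$, with $e(x_j)=1$. Given $u(x_1),\dots,u(x_{j-1})$, the standard deviation of $u(x_j)$ is

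$$\min_{t_i}\Big\|\delta_{x_j}-\sum_{i<j}t_i\delta_{x_i}\Big\|_{\mathcal H^*}\ge\|e\|_{\mathcal H}^{-1}\ge c\rho^{k_0}.$$

So the conditional probability that $x_j\in S_n$ is at most $C|A_n|\rho^{-k_0}\le C\rho$. The remaining points $x_j$ have measure at most $C_j\rho$.

Integrating successively in $x_p,\dots,x_1$ gives $\mathbb E|S_n|^p\le C_p\rho^p$ for every integer $p\geq1$. Thus the event $|S_n|>n^{-\gamma}$ is negligible.

**Step 2: a field at scale $n$.** Choose smooth cutoffs $0\le\chi_n\le1$ with $\|\chi_n\|_{C^{k_0}}\le Cn^{k_0}$. Let them vanish within distance $1/n$ of $\partial\Omega$ and equal one beyond distance $3/n$. Let $W_n$ be the mollification of $W$ at radius $n^{-4/\beta_0}$, and set

$$V_n=n^3\chi_nW_n,\qquad q_n=\min\operatorname{spec}(J+WV_n).$$

For a fixed $k_1$, the maps $V_n:\mathcal X\to\mathcal H$ and $q_n$ have norm and $\operatorname{lip}$ at most $n^{k_1}w$. Hölder continuity gives $WV_n\ge n^3\chi_nW^2-w/n$.

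Outside the two negligible events, $n^3\chi_nW^2\ge n$ except on a set $S'$ of measure at most $Cn^{-\gamma}$. Since $H^1_0\subset L^4$, we have $\int_{S'}v^2\le Cn^{-\gamma/2}\|\nabla v\|^2$. Therefore

$$\langle(J+WV_n)v,v\rangle\ge c\|\nabla v\|^2+n\int_{\Omega\setminus S'}v^2-w\|v\|^2\ge(cn^{\gamma/2}-n^{o(1)})\|v\|^2.$$

It follows that the event $q_n\le4$ is negligible.

**Step 3: gluing.** Put

$$t_n=\min(1,(q_n-2)_+),\qquad c_n=t_n\prod_{j<n}(1-t_j),\qquad U=\bigcup_n\{q_n>3\}.$$

On $U$, the sum $V=\sum_nc_nV_n$ is locally finite. It is a convex combination of fields with $q_n>2$, which proves (7). For $n\ge2$, the norm and $\operatorname{lip}$ of its $n$-th term are at most $n^{2k_1+1}w\,\mathbf 1_{\{q_{n-1}\le3\}}$. These bounds are summable in every $L^p$. Finally, take $\zeta_n=\min(1,(2q_n-7)_+)$. ∎

Multiplying by $\zeta_n$ and passing to the limit shows that $V\in\bigcap_p\mathbb D^{1,p}(\mathcal H)$. In the same way, (6) holds whenever $\psi$ is locally Lipschitz on $U$ with $|\psi|+\operatorname{lip}\psi\le\Lambda$.

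**Lemma 2.** *For every weight $w$ there is $C$ such that*

$$\mathbb E[w;\lambda\in I]\le C|I|\quad\text{for all intervals }I\subset[-1,1].\tag{8}$$

*There is a measure $\kappa$, carried by $\Sigma$ and integrating every $w$, such that $\epsilon^{-1}\mathbf 1_{\{\lambda\in\epsilon I\}}\mu\to|I|\kappa$ weakly for each bounded interval $I$.*

*Proof.* **Step 1: the bound.** For small $t>0$, (7) gives

$$J(u+tV)=J-tB+O(t^2)\le(1+t)J-2t+O(t^2).$$

By min-max, $b_k:=-D_V\lambda_k\ge2-\lambda_k\ge1$ almost surely on $\{\lambda_k\le1\}$. In particular, the level sets $\{\lambda_k=t\}$ with $t\le1$ are null.

For $I\subset[-1,1]$ of positive length, define

$$z_I(t)=\frac{|I\cap[t,\infty)|}{|I|},\qquad n_I=\sum_kz_I(\lambda_k)\le w,\qquad\tilde\kappa_I=\frac1{|I|}\sum_k\mathbf 1_I(\lambda_k)b_k\,\mu.$$

Then $\tilde\kappa_I=(D_Vn_I)\mu$. For tame $\psi$, (6) gives

$$\int\psi\,d\tilde\kappa_I=\mathbb E\big[n_I(\psi\,\delta V-D_V\psi)\big].\tag{9}$$

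Taking $\psi=w$ proves (8).

**Step 2: convergence.** Let $\Pi_n$ project onto the first $n$ Dirichlet eigenfunctions. For $\psi=\|(1-\Pi_n)u\|_{\mathcal X}$, the right side of (9) tends to zero uniformly in $I$, by dominated convergence. The integrals $\int w\,d\tilde\kappa_I$ are uniformly bounded, so the family $\tilde\kappa_I$ is tight.

As $I$ shrinks to $\{0\}$, $n_I$ tends almost surely to the number of negative eigenvalues. By (9), $\tilde\kappa_I$ therefore has a weak limit $\tilde\kappa$. This limit is carried by $\{\lambda=0\}$. By Hölder's inequality, for tame $\psi\ge0$,

$$\int\psi\,d\tilde\kappa\le C\|\psi+\operatorname{lip}\psi\|_{L^{3/2}(\mu)}.\tag{10}$$

The choice $\psi=1-\zeta_n$ gives $\tilde\kappa(U^c)=0$.

**Step 3: multiple eigenvalues carry no mass.** Let $S$ be an $\mathbb R^2$-valued $C^1$ map whose derivative at $u_0$ is onto. Choose a plane in $\mathcal H$ on which this derivative is invertible. In a small ball around $u_0$, the map $S$ is uniformly bi-Lipschitz on the slices parallel to that plane. By Fubini's theorem, the part of the ball where $|S|\le t$ has probability $O(t^2)$.

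Apply (10) to $(1-|S|/t)_+$ times a fixed cutoff. The right side is $O(t^{1/3})$. Hence $\{S=0\}$ is $\tilde\kappa$-null near $u_0$. A linear $S$ shows that $\tilde\kappa(\{0\})=0$.

Now suppose $u_0\ne0$ and $\dim\ker J(u_0)=n\ge2$. Choose orthonormal $\phi_1,\phi_2$ in the kernel. Let $\Pi(u)$ be the spectral projection for the $n$ eigenvalues near zero, and put

$$S_j(u)=\langle J(u)\Pi(u)\phi_1,\phi_j\rangle,\qquad j=1,2.$$

Both functions vanish at nearby points with kernel dimension $n$. Their derivatives at $u_0$ are $v\mapsto-\int W\phi_1\phi_jv$. These are linearly independent, since otherwise a nontrivial combination of $\phi_1,\phi_2$ would vanish on the nonempty open set $\{W\phi_1\ne0\}$. A countable covering for each $n$ shows that $\tilde\kappa$ is carried by $\Sigma\cap U$.

**Step 4: removing the speed.** Let $\lambda^\sharp$ be the second smallest of the numbers $|\lambda_k|$. It is continuous, and positive $\tilde\kappa$-almost everywhere. For $I\subset[-L,L]$, the portmanteau theorem gives $\tilde\kappa_{\epsilon I}(\lambda^\sharp\le L\epsilon)\to0$. The same holds for the smaller measure $|\epsilon I|^{-1}\mathbf 1_{\{\lambda\in\epsilon I\}}\mu$.

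Off this set, the two measures differ by the factor $b=\langle B\phi,\phi\rangle\ge1$, which is continuous near each point of $\Sigma\cap U$. The convergence follows with $\kappa=\tilde\kappa/b$. By (8), $\kappa$ integrates every $w$. ∎

**Lemma 3.** *Suppose*

$$|\Psi_\epsilon|\le w\Big(\epsilon^2+\frac{\epsilon^2}{\epsilon^2+\lambda^2}\Big).\tag{11}$$

*Suppose also that, for $\kappa\otimes d\tau$-almost every $(u,\tau)$, we have $\Psi_{\epsilon_n}(u_n)\to\Psi(u,\tau)$ whenever $\epsilon_n\downarrow0$, $u_n\to u$ and $\lambda(u_n)/\epsilon_n\to\tau$. Then*

$$\epsilon^{-1}\mathbb E\Psi_\epsilon\to\int_\Sigma\int_{\mathbb R}\Psi\,d\tau\,d\kappa.$$

*Proof.* By (8), the region $|\lambda|>L\epsilon$ contributes $O(\epsilon+1/L)$. On its complement, Lemma 2 shows that the image of $\mu/\epsilon$ under $u\mapsto(u,\lambda/\epsilon)$ converges weakly to $\kappa\otimes d\tau$ on $\mathcal X\times[-L,L]$. Estimate (8) for $w^2$ gives uniform integrability. Apply the extended continuous mapping theorem and let $L\to\infty$. ∎

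We will use two local facts about $\Sigma$. Let $P$ be the orthogonal projection onto $\phi$, and let $J^+$ be the inverse of $J$ on $\phi^\perp$, extended by zero. Near $\Sigma$, both are $C^1$ in $u$ as operators $L^2\to\mathcal Y$, and $J^{-1}=P/\lambda+J^+$. For sequences as in Lemma 3, with $u\in\Sigma$ and $\tau\ne0$, this gives

$$\epsilon_nJ(u_n)^{-1}\to P(u)/\tau\quad\text{in the operator norm }L^2\to\mathcal Y.\tag{12}$$

Next, $D\lambda\ne0$ on $\Sigma$, so $\Sigma$ is a $C^1$ hypersurface. Given $u_0\in\Sigma$, choose a finite combination $e$ of Dirichlet eigenfunctions with $D\lambda(u_0)e>0$. Nearby points have unique coordinates $v+te$, with $v\in\Sigma$ and $t$ small. The measure $\mu$ is the product of a Gaussian on $\mathbb Re$ and a Gaussian on a closed complement. So locally

$$d\mu=\mathfrak p(v,t)\,d\nu(v)\,dt,\qquad d\kappa(v)=\frac{d\nu(v)}{D\lambda(v)e},\tag{13}$$

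where $\mathfrak p$ is continuous, $\mathfrak p(v,0)=1$, and $\nu$ has full support in this piece of $\Sigma$. The second formula follows from the first and Lemma 2.

### A.2 Proof of Theorem 1

**Step 1: the tail.** Almost sure invertibility and the assertions about $\kappa$ follow from Lemma 2 and (13).

Since $\|\mathcal G\|\le w(1+|\lambda|^{-1})$, the function $\Psi_\epsilon=\mathbf 1_{\{\epsilon\|\mathcal G\|>1\}}\le\min(1,\epsilon^2\|\mathcal G\|^2)$ satisfies (11). By (12), its limit is $\mathbf 1_{\{|\tau|<\|r\|\}}$ almost everywhere. Lemma 3 gives (2).

**Step 2: each of (a) and (c) implies (b).** Under (a), take $u\in\Sigma$ and $q=f'(u)$. Under (c), take distinct solutions $u,v$ and $q=\int_0^1f'(v+t(u-v))\,dt$. In both cases $\mathcal L-q$ has a nontrivial kernel.

We have $\inf f'\le q\le\sup f'$. Neither inequality is an identity, because $f'$ is constant on no interval. Strict monotonicity of eigenvalues gives $\ell_k-\sup f'<0<\ell_k-\inf f'$ for some eigenvalue $\ell_k$ of $\mathcal L$.

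**Step 3: (b) implies $\Sigma\ne\emptyset$.** Choose $t_\pm$ with $f'(t_-)<\ell_k<f'(t_+)$. Approximate the constants $t_\pm$ boundedly and almost everywhere by functions in $C_c^\infty(\Omega)$. The corresponding potentials converge in $L^2$, so their eigenvalues converge, since $H^1_0\subset L^4$. Thus $\lambda_k$ takes both signs, and $p=\mu(\lambda_k<0)$ lies in $(0,1)$.

Apply the Gaussian Poincaré inequality to $z_{[-\epsilon,\epsilon]}(\lambda_k)$. With Lemma 3, it gives

$$2p(1-p)\le\lim_{\epsilon\downarrow0}\epsilon^{-1}\mathbb E[w;|\lambda|\le\epsilon]=2\int w\,d\kappa.$$

So $\kappa\ne0$.

**Step 4: (b) implies (a).** Since $r$ is continuous on $\Sigma$ and $\kappa$ has full support there, it suffices to show that $r\not\equiv0$. Suppose instead that $\langle g,\phi\rangle=0$ on $\Sigma$. On $\Sigma$ we have $Dg\,v=-uWv$ and $D\phi\,v=J^+(Wv\phi)$. Hence

$$D\langle g,\phi\rangle\,v=\int W\phi\,(J^+g-u)\,v.$$

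This functional must be a multiple of $D\lambda$. Therefore $W\phi(J^+g-u-c\phi)=0$ for some number $c=c(u)$.

Fix $u_0\in\Sigma$ and a closed ball $Q\subset\Omega$ on which $W\phi\ne0$ for all $u$ near $u_0$. For such $u\in\Sigma$, we have $u=J^+g-c\phi$ in $Q$. Since $r=0$, this gives $Ju=g$, that is, $\mathcal Lu=f(u)+h$ inside $Q$.

Differentiate the weak form of this equation along $\Sigma$. We obtain $J(u_0)v=0$ inside $Q$ for every $v\in\ker D\lambda(u_0)$. The smooth $v$ in this hyperplane that are supported inside $Q$ then form an infinite-dimensional subspace of $\ker J(u_0)$. This is a contradiction.

**Step 5: (b) implies (c).** By density of $\mathcal Y$ and the coordinates (13), there is $u_0\in\Sigma\cap\mathcal Y$. Let $e$ be as there, and put

$$F(u)=\mathcal Lu-f(u),\qquad\mathcal F(t,v)=F(u_0+te+v)-F(u_0+te).$$

The map $\mathcal F:\mathbb R\times\mathcal Y\to L^2$ is $C^2$, and $\mathcal F(t,0)=0$. Its derivative $\mathcal F_v(0,0)=J(u_0)$ has kernel $\mathbb R\phi$ and range $\phi^\perp$. Moreover, $\langle\mathcal F_{tv}(0,0)\phi,\phi\rangle=D\lambda(u_0)e\ne0$.

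Under these conditions the Crandall–Rabinowitz theorem [18] provides zeros of $\mathcal F$ with $v\ne0$. Each gives two solutions for one forcing. ∎

### A.3 Proof of Theorem 2

**Step 1: the principal value.** For $0\le y\le1$ and $0<\eta\le1$, put $A=J-iyB-i\eta$. By (7), for complex $v\in\mathcal Y$,

$$y\operatorname{Re}\langle Av,v\rangle-\operatorname{Im}\langle Av,v\rangle\ge(2y+\eta)\|v\|^2.$$

So $\sqrt2\|Av\|\ge(2y+\eta)\|v\|$. Since $A$ is Fredholm of index zero, it has an inverse $R$. Combining this bound with $|\lambda|\|v\|\le\|Av\|+(y\|B\|_\infty+\eta)\|v\|$ gives

$$\|R\|\le\frac{\Lambda}{|\lambda|+y+\eta}.$$

Since $D_VJ=-B$, differentiation gives, almost surely,

$$\partial_yR=iRBR=iD_VR+yR(D_VB)R,\qquad\|D_VB\|_\infty\le\Lambda.$$

Let $\Phi(y,\eta)=\mathbb E\langle Rg,a\rangle$. By the product rule and (6),

$$\mathbb E\langle(D_VR)g,a\rangle=\mathbb E\big[\langle Rg,a\rangle\delta V-\langle RD_Vg,a\rangle-\langle Rg,D_Va\rangle\big].$$

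Cauchy–Schwarz and (8) now give, uniformly in $\eta$,

$$|\partial_y\Phi|\le\mathbb E\frac{\Lambda}{|\lambda|+y}\le Cy^{-1/2}.$$

Also $|\partial_\eta\Phi|\le Cy^{-2}$. Thus, for every $y\in(0,1]$,

$$|\Phi(0,\eta)-\Phi(0,\eta')|\le C\sqrt y+C|\eta-\eta'|y^{-2}.$$

So $\Phi(0,\eta)$ converges as $\eta\downarrow0$. Taking real parts proves that $\operatorname{pv}(a)$ exists. The convergence is uniform over uniformly tame $a$.

**Step 2: the Cauchy limit.** Put $\epsilon=1/M$. The spectral theorem gives

$$\|\mathcal G_\epsilon\|\le w\big(1+(\lambda^2+\epsilon^2)^{-1/2}\big),\qquad\|\mathcal G-\mathcal G_\epsilon\|\le\frac{w\epsilon^2}{|\lambda|(\lambda^2+\epsilon^2)}.\tag{14}$$

Consider $\Psi_\epsilon=e^{i\epsilon\langle a,\mathcal G\rangle}-1-i\epsilon\langle a,\mathcal G_\epsilon\rangle$. For $|\lambda|\le\epsilon$ it is bounded by $w$. For $|\lambda|>\epsilon$, Taylor's formula and (14) bound it by $w(\epsilon^2+\epsilon^2/\lambda^2)$. So (11) holds.

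With $\rho=\langle a,r\rangle$, the limit of $\Psi_\epsilon$ is

$$e^{i\rho/\tau}-1-\frac{i\rho\tau}{1+\tau^2}.$$

The imaginary part is integrable and odd in $\tau$. The real part integrates to $-\pi|\rho|$. Lemma 3 yields

$$M\big(\mathbb Ee^{i\langle a,\mathcal G\rangle/M}-1\big)\to i\operatorname{pv}(a)-\pi\int|\langle a,r\rangle|\,d\kappa.$$

Independence and linearity in $a$ prove (i).

**Step 3: tightness.** Split $\epsilon\sum_j\langle\mathcal O_\theta(u_j),\mathcal G(u_j)\rangle$ into three parts.

The first is $\mathbb E\langle\mathcal O_\theta,\mathcal G_\epsilon\rangle$. It converges uniformly in $\theta$ by Step 1.

The second is the centred sum with $\mathcal G_\epsilon$ in place of $\mathcal G$. By (8) and (14), $M\,\mathbb E(w\epsilon\|\mathcal G_\epsilon\|)^p\le C_p$ for all $p\ge2$. Rosenthal's inequality bounds the $p$-th moments of its values by $C_p$, and those of its increments by $C_p|\theta-\theta'|^p$. Kolmogorov's criterion with $p>\dim\Theta$ gives tightness.

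The third is the sum with $\mathcal G-\mathcal G_\epsilon$ in place of $\mathcal G$. Its supremum and its Lipschitz constant in $\theta$ are at most $Y=\sum_j(w\epsilon\|\mathcal G-\mathcal G_\epsilon\|)(u_j)$. By subadditivity of the square root, (8) and (14),

$$\mathbb E\sqrt Y\le C+C\int_{\mathbb R}\frac{d\tau}{\sqrt{|\tau|(1+\tau^2)}}<\infty.$$

This part is tight by the Arzelà–Ascoli theorem.

Together with (i) and the uniform law of large numbers for $\|\mathcal O_\theta\|^2$, this proves (3).

**Step 4: the size of the loss.** By (2), $\mu(\|\mathcal G\|^2>t)\sim c_*t^{-1/2}$. Since $\mathbb E\|\mathcal O_\theta\|^2<\infty$, the population loss is infinite.

The same tail shows that the Laplace transform of $M^{-2}\sum_j\|\mathcal G(u_j)\|^2$ tends to $t\mapsto e^{-c_*\sqrt{\pi t}}$. This is the transform of $\pi c_*^2/(2\xi^2)$. By (3), the rest of $\mathcal E_S/M$ tends to zero in probability, uniformly in $\theta$. This completes (ii).

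**Step 5: no deterministic limit.** Denote the two sides of (3) by $Q_M$ and $Q$. Suppose a subsequence of trained operators has a deterministic limit in probability. Pass to a further subsequence with $(\hat\theta_M,Q_M)\Rightarrow(\hat\theta,Q)$. Almost surely, $\hat\theta$ minimizes $Q$ and $\mathcal O_{\hat\theta}=\mathcal O_{\theta_*}$ for a fixed $\theta_*$. The equality holds on all of $\mathcal X$, by continuity and the full support of $\mu$.

Each $Q_M$ is constant on $\{\theta:\mathcal O_\theta=\mathcal O_{\theta_*}\}$, and hence so is $Q$. Thus $\theta_*$ minimizes $Q$ almost surely. For each $\theta$, the Cauchy variable $Z(\mathcal O_\theta-\mathcal O_{\theta_*})$ is then bounded above by a constant, so its scale is zero. By the full support of $\kappa$, we get $\langle\mathcal O_\theta-\mathcal O_{\theta_*},r\rangle=0$ on $\Sigma$. This contradicts the hypothesis of (iii). ∎

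### A.4 Proof of Theorem 3

Write $\varrho=JT-g$ for the residual.

**Step 1: proof of (i).** We have

$$\|\mathcal O-\mathcal G\|_{H^2}=\|J^{-1}\varrho\|_{H^2}\le Y\|\varrho\|,\qquad Y=w(1+|\lambda|^{-1}).$$

By (8), $\mu(Y>1/\epsilon)\le\mathbb E\min(1,\epsilon^2Y^2)\le C\epsilon$. Therefore

$$\mu(\|\mathcal O-\mathcal G\|_{H^2}>t)\le C\epsilon+\frac{\mathcal E_{Nc}(T)}{t^2\epsilon^2}.$$

Optimizing in $\epsilon$ gives the bound.

For optimality, add $2t\phi/\|\phi\|_{H^2}$ to $\mathcal G$ on $\{|\lambda|\le\epsilon\}$, with a measurable choice of eigenfunction. The loss is $O(t^2\epsilon^3)$. The error exceeds $t$ with probability asymptotic to $2\epsilon\kappa(\Sigma)$.

**Step 2: the lower bound in (4).** From now on, $\epsilon=K^{-1/2}$. Take any $K$-Lipschitz maps $T=T_K$ along a sequence $K\to\infty$, and fix $\delta>0$. Near any point of $\Sigma$, we may choose $e$ in (13) so that

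$$\|e\|_{\mathcal X}\|D\lambda(v)\|_{\mathcal X^*}\le(1+\delta)D\lambda(v)e.$$

Fix such a $v\in\Sigma$ with $r(v)\ne0$, and fix $t>0$. Put $u_\pm=v\pm\epsilon te$, $\varrho_\pm=\varrho(u_\pm)$ and $\tau=tD\lambda(v)e$. Along any subsequence on which $\varrho_\pm$ are bounded, (12) gives

$$\epsilon\big(T(u_+)-T(u_-)\big)=\frac{2r+P(\varrho_++\varrho_-)}{\tau}+o(1)\quad\text{in }\mathcal X.$$

The left side has norm at most $2t\|e\|_{\mathcal X}\le2(1+\delta)\tau/\|D\lambda\|_{\mathcal X^*}$. The numerator is a multiple of $r$, so

$$\|2r+P(\varrho_++\varrho_-)\|\le2(1+\delta)\|r\|\tau^2/m+o(1).$$

Consequently,

$$\liminf\big(\|\varrho_+\|^2+\|\varrho_-\|^2\big)\ge2\|r\|^2\big(1-(1+\delta)\tau^2/m\big)_+^2.\tag{15}$$

Take finitely many disjoint compact subsets of $\Sigma$, each contained in one such chart. For fixed $L$, the tubes of points $v+\epsilon te$, $|t|\le L$, over these sets are disjoint when $\epsilon$ is small. Integrate (15) over the tubes, using Fatou's lemma and (13). Here $d\nu\,dt=d\kappa\,d\tau$, and

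$$\int_{\mathbb R}(1-\tau^2/m)_+^2\,d\tau=\frac{16}{15}\sqrt m.\tag{16}$$

Let $L\to\infty$, let the compact sets exhaust $\kappa$, and let $\delta\downarrow0$. This proves the lower bound.

**Step 3: a global competitor of the right order.** Let $\omega=C_0e^{C_0\|u\|_{\mathcal X}}$ with $C_0\ge1$, and put $\eta=\epsilon\omega$. With $R_K=(\log K)^{2/3}$, define

$$T^0=\min\big(1,(R_K+1-\|u\|_{\mathcal X})_+\big)\operatorname{Re}(J-i\eta)^{-1}g.$$

The resolvent has norm at most $1/\eta$ on $L^2$, and at most $w(1+1/\eta)$ from $L^2$ to $\mathcal Y$. Also $\operatorname{lip}\eta\le C_0\eta$. The resolvent identity gives

$$\operatorname{lip}T^0\le C_0w\,(1+K/\omega^2),$$

with $w$ independent of $C_0$. Fix $C_0$ so large that $C_0w\le\omega^2/4$. On the support of $T^0$ we have $w\le K^{o(1)}$. So $\operatorname{lip}T^0\le K/2$ for large $K$.

Where the cutoff equals one, the residual is $-\eta^2(J^2+\eta^2)^{-1}g$. Absorbing powers of $\omega$ into $w$, we get

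$$\|JT^0-g\|^2\le\frac{w\epsilon^2}{\epsilon^2+\lambda^2}+w\mathbf 1_{\{\|u\|_{\mathcal X}>R_K\}}.\tag{17}$$

The last term has expectation $o(\epsilon)$.

**Step 4: the optimal profile.** Fix $\delta>0$ and a compact set $A\subset\Sigma$. Choose a Lipschitz cutoff $0\le\chi\le1$ that equals one on $A$. Take its support inside a neighbourhood where $\lambda$ is simple and where $\lambda,r,J^+g,m$ are bounded with bounded $\operatorname{lip}$. Define

$$T^1=J^+g+\frac{\lambda\,r}{\max(\lambda^2,\epsilon^2(m+\delta))},\qquad T=\chi T^1+(1-\chi)T^0.$$

The coefficient of $r$ has Lipschitz constant $K/(m+\delta)$ in $\lambda$. Its size and its Lipschitz constant in $m$ are $O(\sqrt K)$. Thus, on the support of $\chi$,

$$\operatorname{lip}T^1\le K\frac{m}{m+\delta}+O(\sqrt K),\qquad\|T^0\|_{\mathcal X}+\|T^1\|_{\mathcal X}=O(\sqrt K).$$

Since $m$ is bounded there, $\operatorname{lip}T\le K$ everywhere for large $K$. So $T$ is $K$-Lipschitz.

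The residual of $T^1$ is exactly

$$JT^1-g=-\Big(1-\frac{\lambda^2}{\epsilon^2(m+\delta)}\Big)_+r.$$

Convexity of the squared norm, Lemma 3, (16) and (17) give

$$\limsup_{K\to\infty}\sqrt K\,\mathcal E_{Nc}(T)\le\frac{16}{15}\int_\Sigma\|r\|^2\sqrt{m+\delta}\,d\kappa+\pi\int_{\Sigma\setminus A}w\,d\kappa.$$

The weight $w$ is independent of $A$ and $\delta$, and $\|r\|+m\le w$ on $\Sigma$. Letting $A$ exhaust $\kappa$ and $\delta\downarrow0$ proves (4) and the finiteness of the limit. Finally, $m>0$ wherever $r\ne0$, so the limit is positive exactly when $c_*>0$. ∎

### A.5 Proofs of the corollaries

*Corollary 1.* The matrices $\Gamma$ and $\Gamma'$ are positive definite, because $\mu$ has full support and $J$ is almost surely injective. The empirical versions of $\Gamma,\Gamma',\mathbf b'$ converge by the law of large numbers. By Theorem 2(i), the vector with entries $M^{-1}\sum_j\langle a_i(u_j),u_j+\mathcal G(u_j)\rangle$ converges in law to $\mathbf b+\mathbf Z$.

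Slutsky's theorem, applied to the normal equations, gives both limits. The same argument applies along any subsequence with $\alpha_M\to\alpha\in[0,\infty]$. The limit is deterministic only for $\alpha=0$. ∎

*Corollary 2.* The loss $\mathcal E_{Nc}$ is continuous on $L^4(\mu;\mathcal Y)$, since $\|J\|_{\mathcal Y\to L^2}\le w$. Each map $T^0$ above is bounded in $\mathcal Y$, and its loss tends to zero as $K\to\infty$. By density, $\inf_{\Xi_p}\mathcal E_{Nc}\to0$.

On each $\Xi_p$, the uniform law of large numbers applies to $\mathcal E_N$. A diagonal choice of $p(N)$ therefore gives $\mathcal E_{Nc}(\hat T_N)\to0$ in probability. Theorem 3(i) completes the proof. ∎
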